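\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Kernel-independent thresholds for Poisson statistics\\ in weakly interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ confined particles at inverse temperature $\beta$ whose pair interaction $g$ has a positive, integrable Fourier transform. Suppose that $\beta g(0)\log N$ is below an absolute constant. We prove that in every region with a bounded expected number of particles, the system is within $O(\beta g(0)+1/N)$ of a Poisson process in total variation. The bound has no other dependence on the kernel, the confining potential or the dimension. The range previously known for this class was $\beta\ll N^{-1/2}$. If moreover $\beta g(0)\ll N^{-1/3}$, the thermal equilibrium measure gives the intensity at every point. Examples in which the kernel and the potential depend on $N$ show that both thresholds, $1/\log N$ and $N^{-1/3}$, have the optimal order for such uniform statements.
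\end{abstract}

\section{Introduction and motivation}

Let $X_N=(x_1,\dots,x_N)$ be a configuration in $\R^d$, let $g$ be a pair interaction and let $V$ be a confining potential. The energy and the Gibbs measure at inverse temperature $\beta=\beta_N$ are
\begin{equation}
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad
\mathrm d\P_{N,\beta}=\frac1{Z_{N,\beta}}e^{-\beta\mathcal H_N(X_N)}\dd X_N .
\end{equation}
The microscopic picture near a point $x^*$ is recorded by the local point process
\begin{equation}
\Xi=\sum_{i=1}^N\delta_{N^{1/d}(x_i-x^*)}.
\end{equation}
Put $\theta=N\beta$ and $h^\mu=g*\mu$. At high temperature, mean-field theory predicts that $\Xi$ is nearly Poisson, with an intensity given by the thermal equilibrium measure. This is the probability density solving
\begin{equation}\label{eq:thermal}
\mu_\theta\propto\exp\big(-\theta(2h^{\mu_\theta}+V)\big).
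\end{equation}

For $\beta\simeq1/N$ the prediction was proved for $\beta$-ensembles in \cite{BP,NT} and for general interactions by Lambert \cite{L}. Padilla-Garza, Peilen and Thoma \cite{PPT1} introduced the class of weakly interacting kernels, whose Fourier transform is positive and integrable, and reached $\beta\ll N^{-1/2}$ for it. They expected the optimal condition to be $\beta\to0$. For the planar Coulomb gas, the same authors reached $\beta\ll N^{-1/2}/\log N$ \cite{PPT2}. More is known about that particular kernel; see \cite[Section 1.3]{PPT2} and the recent work of Boursier and Lebl\'e \cite{BL}.

The concentration estimate on which \cite{PPT1} rests has an unusual feature. It sees the kernel only through the number $g(0)$, and it does not see $V$ or $d$ at all. This matters for the neural network models that motivate \cite{PPT1}, in which the dimension is large and little is known about the potential. It leads to the question of this paper: \emph{how far can the system be cooled before its local statistics depend on more than the positivity of $\widehat g$ and the size of $g(0)$?}

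The answer involves two thresholds, and neither is $N^{-1/2}$ or $1$. Normalize $g(0)=1$. Uniformly over kernels and potentials, the local statistics are Poisson for $\beta\le c/\log N$. Uniformly in the same sense, their intensity is given by $\mu_\theta$ for $\beta\ll N^{-1/3}$. We construct $N$-dependent pairs $(g,V)$ showing that both orders are optimal. Between the thresholds, the process is Poisson but $\mu_\theta$ can predict a wrong intensity. For $\beta\to0$ with $\beta\ge200/\log N$, the number of particles in a microscopic box can converge to a nontrivial mixture of Poisson laws.

The main difficulty is to bound the fluctuations of the potential field when $\theta$ is large and the kernel has arbitrarily many relevant modes. We compare two responses of a linear statistic: to placing a particle at $x$, and to adding an infinitesimal charge at $x$. Debye--H\"uckel theory amounts to identifying them. We show that they nearly agree after averaging over a Gaussian external field of variance $t$, provided $t\gg\beta$. Such a field can be generated at the price of replacing $\beta$ by $(1+t)\beta$, and we pay for this by freezing a fixed fraction of the particles. The particles last for about $\log N$ rounds, so we can afford $t\simeq1/\log N$. This gives the threshold.

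The two conditioning operations are borrowed. The Gaussian field comes from Eldan's stochastic localization \cite{E}, in the form given in \cite{EM}. The covariance recursion under freezing underlies the trickle-down theorem \cite{O} and spectral independence \cite{ALO}. Both belong to the framework of \cite{CE,AKV}. Among covariance estimates for strong repulsion that are uniform in the external field, the closest that we know are those of \cite{AKV,MS}, for Ising models with one large repulsive direction. Here the rank is unrestricted. The new ingredient is a self-improving estimate for the difference of the two responses. Our counterexample at $\beta\simeq1/\log N$ uses the Poisson summation effect that governs the smoothing parameter of a lattice \cite{MR}.

\section{Main results}

We work with the classes of \cite{PPT1}.

\begin{definition}
A kernel $g$ is weakly interacting if it is even, $\widehat g>0$ a.e.\ and $\widehat g\in L^1$. A potential $V$ is admissible if it is lower semicontinuous, tends to $+\infty$ at infinity, and $e^{-\theta V}$ is integrable for the values of $\theta$ under consideration.
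\end{definition}

Let $\rho_k$ be the density of $(x_1,\dots,x_k)$ under $\P_{N,\beta}$, let $\rho=\rho_1$, and let $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$. The letters $c,C$ denote positive absolute constants. There is an absolute constant $c_0>0$ for which the results below hold under the hypothesis
\begin{equation}\label{eq:hyp}
\begin{gathered}
g\text{ is weakly interacting},\qquad V\text{ is admissible},\\
N\ge2,\qquad \gamma:=\beta g(0)\le\frac{c_0}{\log N}.
\end{gathered}
\end{equation}
The estimates are nonasymptotic, so $g$, $V$ and $d$ may vary with $N$.

\begin{proposition}[Fluctuations of linear statistics]\label{prop:fluct}
Assume \eqref{eq:hyp}. For all $y\in\R^d$ and $\delta>0$,
\begin{equation}\label{eq:conc}
\P_{N,\beta}\big(|h^{\mathrm{emp}_N-\rho}(y)|>\delta\big)\le2\exp\Big(-\frac{N^2\beta\delta^2}{2g(0)}\Big).
\end{equation}
Let $G$ be the operator on the mean-zero functions of $L^2(\rho)$ with quadratic form $\iint g(x-y)f(x)f(y)\dd\rho(x)\dd\rho(y)$. For every bounded $f$ with $\int f\dd\rho=0$,
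\begin{equation}\label{eq:DH}
\Var\sum_{i=1}^Nf(x_i)=\Big(1+O\big(\gamma^{1/3}+N^{-1}\big)\Big)\,N\big\langle f,(I+2\theta G)^{-1}f\big\rangle_{L^2(\rho)},
\end{equation}
with an absolute implied constant.
\end{proposition}

The concentration bound of \cite{PPT1} is centered at $\mu_\theta$ and carries a prefactor $e^{N\beta g(0)}$, which is the source of the exponent $1/2$ there. Formula \eqref{eq:DH} is the Debye--H\"uckel approximation, valid for test functions of any scale and regularity. Section \ref{s:prop} contains the proof. Our main result follows from the same covariance estimate.

\begin{theorem}[Poisson approximation]\label{thm:poisson}
Assume \eqref{eq:hyp}. For every $k\le N$ and all $y_1,\dots,y_k\in\R^d$,
\begin{equation}\label{eq:factor}
\Big|\log\frac{\rho_k(y_1,\dots,y_k)}{\rho(y_1)\cdots\rho(y_k)}\Big|\le4k(k-1)\gamma .
\end{equation}
Let $W$ be a Borel set with $N\rho(W)\le\Lambda$. The total variation distance between the restrictions to $W$ of $\sum_i\delta_{x_i}$ and of the Poisson process with intensity $N\rho$ is at most $C_\Lambda(\gamma+N^{-1})$, where $C_\Lambda$ depends only on $\Lambda$.
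\end{theorem}

The set $W$ may lie in the bulk, at the edge or in the tails, and the equilibrium measure may be singular. We next identify the intensity.

\begin{theorem}[First marginal]\label{thm:marginal}
Assume \eqref{eq:hyp}. Then
\[
\|\rho-\mu_\theta\|_{L^1}\le8\gamma,\qquad
\sup_{\R^d}\Big|\log\frac\rho{\mu_\theta}\Big|\le16\gamma+12\sqrt{N\gamma^3}.
\]
\end{theorem}

Let $\mu_V$ be the equilibrium measure, that is, the probability measure minimizing $\int(h^\mu+V)\dd\mu$.

\begin{corollary}[Fixed kernel and potential]\label{cor}
Fix a weakly interacting $g$, an admissible $V$ and a bounded Borel set $\Omega$. Assume that $\mu_V$ has a density of finite entropy and that $N\beta\to\infty$. Let $d_N(x^*)$ be the total variation distance on $\Omega$ between $\Xi$ and the Poisson process of constant intensity $\mu_V(x^*)$.
\begin{itemize}
\item[1.] If $\beta\ll N^{-1/3}$, then $d_N(x^*)\to0$ at every $x^*$ for which $\mu_\theta(x^*+N^{-1/d}\,\cdot)\to\mu_V(x^*)$ in $L^1(\Omega)$.
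\item[2.] If $\beta g(0)\log N\le c_0$, then $d_N\to0$ in Lebesgue measure.
\end{itemize}
\end{corollary}

The condition on $x^*$ in item 1 is the one used in the proof of \cite[Theorem 1]{PPT1}. These results are proved in Sections \ref{s:poisson} and \ref{s:marginal}. The last theorem, proved in Section \ref{s:sharp}, shows that the two thresholds cannot be improved.

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $d\ge1$ and let $W_N=N^{-1/d}(0,1)^d$. In each case below there are, for large $N$, weakly interacting kernels $g_N$ with $g_N(0)=1$ and admissible potentials $V_N$ with the stated property.
\begin{itemize}
\item[1.] If $N\beta\to\infty$ and $\beta\log N\le c_0$, then $N\mu_\theta(W_N)\to1$, while
\[
\rho(W_N)\le e^{-c\sqrt{N\beta^3}}\,\mu_\theta(W_N).
\]
\item[2.] If $\beta\to0$ and $\beta\log N\ge200$, then the number of particles in $W_N$ converges in distribution to the law with weights proportional to $\cosh(m/2)/m!$, $m\ge0$. This is a mixture of the Poisson laws with means $e^{1/2}$ and $e^{-1/2}$, and it is not Poisson.
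\end{itemize}
\end{theorem}

\begin{remark}
By item 2, the condition $\beta\to0$ does not give Poisson statistics uniformly over the class. Since our examples depend on $N$, they do not decide whether this condition suffices for each fixed pair $(g,V)$.
\end{remark}

\section{Preliminaries}\label{s:prelim}

Translation invariance plays no role in the positive results, so we use a more general setting. Let $(\mathcal X,\nu)$ be a standard Borel probability space and $H$ a real separable Hilbert space. Let $\phi:\mathcal X\to H$ be measurable, with $|\phi|\le\epsilon\le1$. Define probability measures $\P$ on $\mathcal X^N$ and $\bar\nu$ on $\mathcal X$ by
\begin{equation}\label{eq:general}
\P\propto\exp\Big(-\sum_{i<j}\phi(x_i)\cdot\phi(x_j)\Big)\nu^{\otimes N},\qquad
\bar\nu\propto\exp\Big(-N\phi\cdot\int\phi\dd\bar\nu\Big)\nu .
\end{equation}
The second equation has exactly one solution, the minimizer of the strictly convex functional $\mu\mapsto\mathrm{KL}(\mu|\nu)+\frac N2|\int\phi\dd\mu|^2$. A weakly interacting kernel is continuous and positive definite, so $2\beta g(x-y)=\phi(x)\cdot\phi(y)$ for some $\phi$. With $\nu\propto e^{-\theta V}$, we then have
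\begin{equation}\label{eq:dict}
\P=\P_{N,\beta},\qquad\bar\nu=\mu_\theta,\qquad\epsilon^2=2\gamma .
\end{equation}

We embed $\P$ in a family that is stable under conditioning. A \emph{state} is a triple $(n,\lambda,\mu)$, where $n\ge1$, $\lambda\in[1,3]$ and $\mu$ is a probability measure on $\mathcal X$. It stands for the law on $\mathcal X^n$ proportional to
\[
e^{-\lambda|S|^2/2}\mu^{\otimes n},\qquad S=\sum_{i=1}^n\phi(x_i).
\]
Thus $\P$ is the state $(N,1,\mu)$ with $\mu\propto e^{|\phi|^2/2}\nu$. For $y\in H$ we write $\mu^y\propto e^{y\cdot\phi}\mu$.

Given a state, let $\rho$ be its first marginal. We set $\langle f,f'\rangle_\rho=\Cov_\rho(f,f')$ and $\|f\|_\rho^2=\Var_\rho f$, so that additive constants are ignored. For bounded $f$, put
\[
L_f=\sum_{i=1}^nf(x_i),\qquad v(f)=\Var L_f,\qquad\cc(f)=\Cov(S,L_f)\in H.
\]
The two responses described in the introduction are
\[
Af(x)=\E[L_f\mid x_1=x]-\E L_f,\qquad Kf(x)=f(x)-\lambda\,\cc(f)\cdot\phi(x).
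\]
By exchangeability,
\begin{equation}\label{eq:exch}
\Cov(L_{f'},L_f)=n\langle f',Af\rangle_\rho .
\end{equation}

\begin{definition}
The defect of a state is the least number $\kappa=\kappa(n,\lambda,\mu)$ such that
\[
\sqrt n\,\|Af-Kf\|_\rho\le\kappa\sqrt{v(f)}\qquad\text{for all bounded }f.
\]
\end{definition}

\begin{lemma}[Consequences of a small defect]\label{lem:conseq}
If $\kappa\le\frac12$, then for all bounded $f$ and all $u\in H$,
\begin{gather}
n\|Af\|_\rho^2+|\cc(f)|^2\le(1+2\kappa)v(f),\label{eq:c1}\\
v(f)\le2n\|f\|_\rho^2,\qquad\Var(u\cdot S)\le(1+2\kappa)|u|^2,\label{eq:c2}\\
\sqrt n\,\|Kf\|_\rho\le2\sqrt{v(f)},\qquad\|f-Kf\|_\rho\le4\|f\|_\rho.\label{eq:c3}
\end{gather}
If $\kappa(n,\lambda,\mu^y)\le\kappa_0\le\frac12$ for all $y\in H$, then also
\begin{equation}\label{eq:subg}
\log\E\, e^{u\cdot(S-\E S)}\le(\tfrac12+\kappa_0)|u|^2 .
\end{equation}
\end{lemma}

\begin{proof}
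Write $v=v(f)$ and $X=n\|Af\|_\rho^2+\lambda|\cc(f)|^2$. By \eqref{eq:exch}, $n\langle Kf,Af\rangle_\rho=v-\lambda|\cc(f)|^2$. Hence
\[
X-v=n\langle Af-Kf,Af\rangle_\rho\le\kappa\sqrt{vX}\le\tfrac\kappa2(v+X),
\]
which gives \eqref{eq:c1}. For \eqref{eq:c2}, apply Cauchy--Schwarz and \eqref{eq:c1} to the identities $v=n\langle f,Af\rangle_\rho$ and $v(u\cdot\phi)=u\cdot\cc(u\cdot\phi)$. The triangle inequality then gives \eqref{eq:c3}. Finally, the Hessian of $u\mapsto\log\E e^{u\cdot S}$ is the covariance of $S$ in the state $(n,\lambda,\mu^u)$, so \eqref{eq:subg} follows from \eqref{eq:c2}.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
Fix a state, and replace $\phi$ by $\tau\phi$ with $\tau\in[0,1]$. The defect vanishes at $\tau=0$ and is Lipschitz in $\tau$, with a constant $C_n$ depending only on $n$. In particular, $\kappa\le C_n\epsilon$.
\end{lemma}

\begin{proof}
Normalize $f$ by $\int f\dd\mu=0$ and $\int f^2\dd\mu=1$. Consider the densities, with respect to powers of $\mu$, of the state, of its conditional laws given $x_1$, and of $\rho$. Since $|S|\le n$, they lie between $1/C_n$ and $C_n$, and their $\tau$-derivatives are bounded by $C_n$. It follows that $v(f)\ge1/C_n$. It also follows that $v(f)$, and $Af,Kf$ as elements of $L^2(\mu)$, are bounded and Lipschitz in $\tau$, with constants depending only on $n$. The same then holds for $\sqrt n\|Af-Kf\|_\rho/\sqrt{v(f)}$ and for its supremum over $f$. At $\tau=0$ we have $Af=Kf=f$. For the last claim, apply the result to $\phi/\epsilon$ with $\tau=\epsilon$.
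\end{proof}

\section{Proof of Proposition \ref{prop:fluct}}\label{s:prop}

The following lemma is the core of the paper. It turns a rough bound on the defect into a better one.

\begin{lemma}[Self-improvement]\label{lem:improve}
Let $H$ be finite dimensional. Let $2\le m\le n\le2m$, $\epsilon^2\le t\le1$ and $1\le\lambda\le3-t$. Assume that, for every $\mu$, the defect is at most $\frac12$ in the states
\[
(k,\lambda,\mu),\quad m\le k\le n,\qquad\text{and}\qquad(k,\lambda+s,\mu),\quad k\in\{m-1,m\},\ 0\le s\le t.
\]
Put $a=(n-m+1)/n$. Then for every $\mu$,
\[
\kappa(n,\lambda,\mu)\le C_1\Big(a+t+\frac\epsilon{\sqrt t}\Big),
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Sample $(x_1,\dots,x_n)$ from the state $(n,\lambda,\mu)$. Let $B$ be an independent standard Brownian motion in $H$, and set
\[
z_s=s\sum_{i\le m}\phi(x_i)+B_s .
\]
We reveal first $x_n,\dots,x_{m+1}$, one at a time, then the path $(z_s)_{s\le t}$, and finally $x_m$. By Bayes' formula, the conditional law of the hidden particles is always a state. With $y_k=-\lambda\sum_{i>k}\phi(x_i)$, it is $(k,\lambda,\mu^{y_k})$ during the first phase and $(m,\lambda+s,\mu^{y_m+z_s})$ during the second. Put
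\[
\lambda'=\lambda+t,\qquad Y'=y_m+z_t,\qquad Y''=Y'-\lambda'\phi(x_m).
\]
The last two states are $(m,\lambda',\mu^{Y'})$ and $(m-1,\lambda',\mu^{Y''})$. Objects attached to them carry one and two primes respectively. Objects attached to a generic stage carry a star, and undecorated ones refer to the initial state.

Lemma \ref{lem:conseq} applies at every stage. The particle $x_1$ is never revealed, and at least $m-1\ge n/4$ particles stay hidden. Fix a bounded $f$ and write $v=v(f)$. The law of total variance gives $\E v_*(f)\le v$. We write $F\approx F'$ to mean
\[
\|F-F'\|_\rho\le C\Big(a+t+\frac\epsilon{\sqrt t}\Big)\sqrt{\frac vn}.
\]
We will show that $Kf\approx\E K''f\approx\E A'f\approx Af$, which is the assertion.

\medskip\noindent\textbf{Step 1:} Comparing the marginals.

Let $w_*=\mathrm d\rho_*/\mathrm d\rho$. We claim that for every $x$,
\begin{equation}\label{eq:w}
\E w_*(x)=1,\qquad\E\, w_*(x)^{-2}\le e^{C\epsilon^2}.
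\end{equation}
Let $P^x$ be the law of $(x_2,\dots,x_n,(z_s)_{s\le t})$ given $x_1=x$. On the $\sigma$-field revealed so far, $w_*(x)$ is the density of $P^x$ with respect to $\int P^{x'}\dd\rho(x')$. This gives the first identity. By Jensen's inequality it also gives
\[
\E\, w_*(x)^{-2}=\int w_*(x)^{-3}\dd P^x\le\sup_{x'}\int\Big(\frac{\mathrm dP^{x'}}{\mathrm dP^x}\Big)^3\dd P^x .
\]
Let $u=\phi(x)-\phi(x')$, so that $|u|\le2\epsilon$. Under $P^x$, the particles $x_2,\dots,x_n$ form a state with parameters $n-1$ and $\lambda$. Passing to $P^{x'}$ tilts their law by $\exp(\lambda u\cdot\sum_{i\ge2}\phi(x_i))$. By \eqref{eq:subg} and Jensen's inequality, the normalized tilt has third moment at most $e^{9\lambda^2|u|^2}$. Given these particles, the drift of $z$ changes by $-u$, and the Cameron--Martin density has third moment $e^{3t|u|^2}$. This proves \eqref{eq:w}.

In particular, $\E[1/w_*]\le C$ and $\E[(w_*-1)^2/w_*]=\E[1/w_*]-1\le C\epsilon^2$ at every point. Let $F$ be a bounded random function with $\int F\dd\rho_*=0$. Then $\int\E[w_*F^2]\dd\rho=\E\|F\|^2_{\rho_*}$, so Cauchy--Schwarz at each point gives
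\begin{equation}\label{eq:avg}
\|\E F\|_\rho^2\le C\,\E\|F\|_{\rho_*}^2,\qquad
\|\E[(w_*-1)F]\|_\rho^2\le C\epsilon^2\,\E\|F\|_{\rho_*}^2 .
\end{equation}
The first inequality holds without centering, since constants affect neither side.

\medskip\noindent\textbf{Step 2:} $Kf\approx\E K''f$.

Suppose that one of $k$ hidden particles is revealed, and mark the new state by $+$. The law of total covariance and \eqref{eq:exch} give
\begin{equation}\label{eq:pin}
\Cov_*(L_{f'},L_f)-\E_*\Cov_+(L_{f'},L_f)=\langle A_*f',A_*f\rangle_{\rho_*}=\frac1k\Cov_*(L_{f'},L_{A_*f}).
\end{equation}
Taking for $f'$ the coordinates of $\phi$, we get $\cc_*(f)-\E_*\cc_+(f)=\cc_*(A_*f)/k$, that is,
\[
\E_*K_+f-K_*f=\frac1k(I-K_*)A_*f .
\]
By \eqref{eq:c1} and \eqref{eq:c3}, the $\rho_*$-norm of the right side is at most $\frac4k\sqrt{2v_*(f)/k}$. There are $an$ such steps. By \eqref{eq:avg}, together they change $\E K_*f$ by at most $Ca\sqrt{v/n}$ in the norm $\|\cdot\|_\rho$.

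During the second phase we index the states by $s$. We use the standard equation of stochastic localization \cite{E,EM}: for a bounded function $\Phi$ of the particles,
\[
\mathrm d\E_s\Phi=\Cov_s(S,\Phi)\cdot\mathrm d\widetilde B_s,
\]
where $\widetilde B$ is a standard Brownian motion. It\^o's formula yields
\begin{equation}\label{eq:loc}
\frac{\mathrm d}{\mathrm ds}\E\Cov_s(L_{f'},L_f)=-\E[\cc_s(f')\cdot\cc_s(f)].
\end{equation}
Let $\Sigma_s$ be the conditional covariance matrix of $S$, so that $\cc_s(u\cdot\phi)=\Sigma_su$. Then \eqref{eq:loc} gives $\frac{\mathrm d}{\mathrm ds}\E\cc_s(f)=-\E[\Sigma_s\cc_s(f)]$, and therefore
\[
\frac{\mathrm d}{\mathrm ds}\E K_sf=-\E\big[\phi\cdot(I-(\lambda+s)\Sigma_s)\cc_s(f)\big]=-\E\big[K_s(\cc_s(f)\cdot\phi)\big].
\]
Using \eqref{eq:c3}, \eqref{eq:c2} and \eqref{eq:c1} in turn,
\[
\sqrt m\,\|K_s(\cc_s(f)\cdot\phi)\|_{\rho_s}\le2\sqrt2\,|\cc_s(f)|\le4\sqrt{v_s(f)} .
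\]
By \eqref{eq:avg}, this phase changes $\E K_*f$ by at most $Ct\sqrt{v/n}$.

\medskip\noindent\textbf{Step 3:} $Af\approx\E A'f$.

Take $f'=f$ in \eqref{eq:pin} and \eqref{eq:loc}, and use \eqref{eq:c1}. For the statistic $L_f$ of all $n$ particles, this gives
\[
\Var(\E'L_f)=v(f)-\E v'(f)\le C(a+t)v(f).
\]
This holds for every bounded function. Hence, for bounded $f'$, the law of total covariance together with \eqref{eq:exch} and \eqref{eq:c2} gives
\[
\big|n\langle f',Af\rangle_\rho-m\,\E\langle f',A'f\rangle_{\rho'}\big|=|\Cov(\E'L_{f'},\E'L_f)|\le C(a+t)\sqrt{nv}\,\|f'\|_\rho .
\]
Since $\int A'f\dd\rho'=0$, we have $\E\langle f',A'f\rangle_{\rho'}=\langle f',\E[w'A'f]\rangle_\rho$. By duality, $Af\approx\frac mn\E[w'A'f]$. Now $\E\|A'f\|_{\rho'}^2\le2v/m$ by \eqref{eq:c1}. By \eqref{eq:avg}, removing $w'$ costs $C\epsilon\sqrt{v/n}$, and removing $m/n$ then costs $Ca\sqrt{v/n}$.

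\medskip\noindent\textbf{Step 4:} $\E A'f\approx\E K''f$.

For $y\in H$, consider the state $(m-1,\lambda',\mu^y)$. Let $M(y)$ be the mean of $L_f$ in this state. Let $F_y$ be its function $Kf$, centered with respect to its first marginal. The gradient $\nabla M(y)$ is the vector $\cc(f)$ of this state. Fix $x,x'\in\mathcal X$ and put $u_r=r\phi(x)+(1-r)\phi(x')$. Then
\begin{align*}
A'f(x)-A'f(x')&=f(x)-f(x')+M(Y'-\lambda'\phi(x))-M(Y'-\lambda'\phi(x'))\\
&=\int_0^1\big(F_{Y'-\lambda'u_r}(x)-F_{Y'-\lambda'u_r}(x')\big)\dd r .
\end{align*}
Given $x_1,\dots,x_n$, the vectors $Y'-\lambda'u_r$ and $Y''$ are Gaussian with covariance $tI$, and their means are at most $6\epsilon$ apart. Let $\ell$ be the ratio of their conditional densities, evaluated at $Y''$. Then $\E F_{Y'-\lambda'u_r}=\E[\ell F_{Y''}]$. Since $\epsilon^2\le t$, we have $\E(\ell-1)^4\le C\epsilon^4/t^2$. Put $e(x)=\E[w''(x)F_{Y''}(x)^2]$. By Cauchy--Schwarz twice and \eqref{eq:w},
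\[
\big|\E[(\ell-1)F_{Y''}(x)]\big|^2\le\E\Big[\frac{(\ell-1)^2}{w''(x)}\Big]e(x)\le\frac{C\epsilon^2}te(x),
\]
and likewise at $x'$. Thus $D=\E A'f-\E K''f$ satisfies
\[
|D(x)-D(x')|^2\le\frac{C\epsilon^2}t\big(e(x)+e(x')\big).
\]
By \eqref{eq:c3}, $\int e\dd\rho=\E\|K''f\|_{\rho''}^2\le Cv/n$. Integrating against $\rho\otimes\rho$ gives $\|D\|_\rho^2\le C\epsilon^2v/(tn)$, and the lemma follows.
\end{proof}

\begin{proposition}[Uniform bound on the defect]\label{prop:defect}
There is an absolute $c_0>0$ such that, if $N\ge2$ and $\epsilon^2\log N\le2c_0$, then for all $\mu$,
\[
\kappa(n,1,\mu)\le\tfrac14\quad(1\le n\le N),\qquad\kappa(N,1,\mu)\le C(\epsilon^{2/3}+N^{-1}).
\]
In particular, every state $(n,1,\mu)$ with $n\le N$ satisfies, for all $u\in H$,
\begin{equation}\label{eq:cov}
\Var(u\cdot S)\le\tfrac32|u|^2,\qquad\log\E\, e^{u\cdot(S-\E S)}\le\tfrac34|u|^2 .
\end{equation}
\end{proposition}

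\begin{proof}
We may assume that $H$ is finite dimensional. Indeed, we can compose $\phi$ with projections increasing to the identity and pass to the limit, for each fixed $f$, by dominated convergence. Put
\[
\lambda_n=3-\frac{\log n}{\log N}.
\]
Let $\kappa^*$ be the supremum of $\kappa(n,\lambda,\mu)$ over $n\le N$, $1\le\lambda\le\lambda_n$ and all $\mu$. We claim that $\kappa^*\le\frac12$ implies $\kappa^*\le\frac14$.

Fix $\alpha=\min(\frac14,\frac1{16C_1})$. If $n<2/\alpha$, Lemma \ref{lem:cont} gives $\kappa\le\frac14$ once $c_0$ is small. If $n\ge2/\alpha$, take
\[
m=\lfloor(1-\alpha)n\rfloor,\qquad t=\frac\alpha{\log N}.
\]
Then $m\ge n/2\ge4$, $a\le2\alpha$ and $t\le\alpha$. Also $\epsilon/\sqrt t\le\alpha$ provided $2c_0\le\alpha^3$. Since $\log(n/m)\ge\alpha$, we have $\lambda+t\le\lambda_m$. All the states in Lemma \ref{lem:improve} therefore enter the definition of $\kappa^*$. That lemma gives $\kappa(n,\lambda,\mu)\le4C_1\alpha\le\frac14$, which proves the claim.

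The claim applies to $\tau\phi$ for every $\tau\in[0,1]$. By Lemma \ref{lem:cont}, $\kappa^*$ is continuous in $\tau$ and vanishes at $\tau=0$. It never takes a value in $(\frac14,\frac12]$, so $\kappa^*\le\frac14$ at $\tau=1$.

Since $\lambda_N=2$, we may apply Lemma \ref{lem:improve} once more, with $n=m=N$, $\lambda=1$ and $t=\epsilon^{2/3}$. This gives the second bound. Finally, \eqref{eq:cov} follows from Lemma \ref{lem:conseq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fluct}]
We use \eqref{eq:dict}. Since $2N\beta\,h^{\mathrm{emp}_N-\rho}(y)=\phi(y)\cdot(S-\E S)$, estimate \eqref{eq:conc} follows from \eqref{eq:cov} and Chernoff's bound.

Let $Q=2\theta G$. By \eqref{eq:exch}, $Kf=f-QAf$ up to a constant, so $Af-Kf=(I+Q)Af-f$. Put $v_0=N\langle f,(I+Q)^{-1}f\rangle_\rho$. As $Q\ge0$, we have $N\|(I+Q)^{-1}f\|_\rho^2\le v_0$. Hence
\[
|v(f)-v_0|=N\big|\langle(I+Q)^{-1}f,Af-Kf\rangle_\rho\big|\le\kappa\sqrt{v_0\,v(f)} .
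\]
Proposition \ref{prop:defect} now gives \eqref{eq:DH}.
\end{proof}

\section{Proof of Theorem \ref{thm:poisson}}\label{s:poisson}

We view $\P_{N,\beta}$ as the state $(N,1,\mu)$, with $\epsilon^2=2\gamma$.

\begin{proof}
\textbf{Step 1:} Factorization of the marginals.

Let $j<N$. Given $x_1,\dots,x_j$, the density of $x_{j+1}$ with respect to $\mu$ is proportional to $e^{U(s+\phi(x))}$, where
\[
s=\sum_{i\le j}\phi(x_i),\qquad U(y)=\log\int e^{-|y+S|^2/2}\dd\mu^{\otimes(N-j-1)} .
\]
The Hessian of $U$ is the covariance of $S$ in a state, minus the identity. (The covariance is zero if $j=N-1$.) By \eqref{eq:cov}, it has norm at most $1$.

Let $s,s'$ come from two configurations, so that $|s-s'|\le2j\epsilon$. The function $x\mapsto U(s+\phi(x))-U(s'+\phi(x))$ then has oscillation at most $4j\epsilon^2$. The logarithm of the ratio of two probability densities is bounded in absolute value by its oscillation. So the two conditional densities agree up to a factor $e^{\pm4j\epsilon^2}$. Averaging over $s'$, each agrees with $\rho$ up to the same factor. Multiplying over $j=0,\dots,k-1$ gives \eqref{eq:factor}.

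\medskip\noindent\textbf{Step 2:} Total variation.

Let $\eta=\epsilon^2+1/N$. We may assume that $\eta\le\frac14$. The $k$-point correlation function of $\sum_i\delta_{x_i}$ with respect to $\sigma=N\rho$ is
\[
r_k=\frac{N!}{(N-k)!\,N^k}\,\frac{\rho_k}{\rho^{\otimes k}}.
\]
By Step 1, $|r_k-1|\le Ck^2\eta$ for $k\le2\eta^{-1/2}$.

Let $J$ be the largest odd integer not exceeding $\eta^{-1/2}$. Let $j_k$ be the $k$-th Janossy density on $W$ with respect to $\sigma^{\otimes k}$. For the Poisson process this density is $e^{-\sigma(W)}$. For $k\le J$, Bonferroni's inequality gives
\[
j_k\ge\sum_{l=0}^J\frac{(-1)^l}{l!}\int_{W^l}r_{k+l}\dd\sigma^{\otimes l}
\ge e^{-\sigma(W)}-\frac{\Lambda^{J+1}}{(J+1)!}-C\eta\sum_{l\ge0}\frac{(k+l)^2\Lambda^l}{l!}.
\]
The total variation distance equals $\sum_k\frac1{k!}\int_{W^k}(e^{-\sigma(W)}-j_k)_+\dd\sigma^{\otimes k}$. It is therefore at most
\[
C\eta\sum_{k,l\ge0}\frac{(k+l)^2\Lambda^{k+l}}{k!\,l!}+e^\Lambda\frac{\Lambda^{J+1}}{(J+1)!}+\sum_{k>J}\frac{\Lambda^k}{k!}\le C_\Lambda\eta .\qedhere
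\]
\end{proof}

\section{Proof of Theorem \ref{thm:marginal}}\label{s:marginal}

We argue in the general setting \eqref{eq:general} with $\epsilon^2\log N\le2c_0$, because the intermediate estimates are needed again in Section \ref{s:sharp}.

\begin{proof}
\textbf{Step 1:} An approximate mean-field equation.

Let $\Psi(y)=\log\E e^{y\cdot S}$, computed in the state $(N-1,1,\mu)$. Then $\rho\propto e^{\Psi(-\phi)}\nu$, and $0\le\nabla^2\Psi\le2I$ by \eqref{eq:cov}. The vector $\nabla\Psi(-\phi(x))$ is the mean of $\sum_{i\ge2}\phi(x_i)$ under $\P$ given $x_1=x$. Its $\rho$-average is thus $(N-1)\int\phi\dd\rho$, and so $|\nabla\Psi(0)-N\int\phi\dd\rho|\le3\epsilon$. By Taylor's formula,
\[
\Psi(-\phi(x))=-N\phi(x)\cdot\int\phi\dd\rho+e(x),\qquad|e|\le4\epsilon^2 .
\]
Put $\Delta=\int\phi\dd(\rho-\bar\nu)$. Comparing with \eqref{eq:general}, we find
\begin{equation}\label{eq:mf}
\log\frac{\mathrm d\rho}{\mathrm d\bar\nu}=\text{const}-N\phi\cdot\Delta+e .
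\end{equation}

\noindent\textbf{Step 2:} Stability.

Integrate \eqref{eq:mf} against $\rho-\bar\nu$. The left side becomes the sum of the two relative entropies, so Pinsker's inequality gives
\[
\|\rho-\bar\nu\|_{L^1}^2+N|\Delta|^2\le4\epsilon^2\|\rho-\bar\nu\|_{L^1}.
\]
Hence
\begin{equation}\label{eq:L1}
\|\rho-\bar\nu\|_{L^1}\le4\epsilon^2,\qquad N|\Delta|^2\le4\epsilon^4 .
\end{equation}
The oscillation of \eqref{eq:mf}, and so its absolute value, is at most $8\epsilon^2+4\sqrt N\epsilon^3$. Substituting $\epsilon^2=2\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $b_N(x^*)=\int_\Omega|\rho(x^*+N^{-1/d}y)-\mu_V(x^*)|\dd y$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. So if $b_N(x^*)\le1$ and $\mu_V(x^*)\le R$, Theorem \ref{thm:poisson} gives
\[
d_N(x^*)\le b_N(x^*)+C_{R|\Omega|+1}(\gamma+N^{-1}).
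\]
In item 1, $\rho/\mu_\theta\to1$ uniformly by Theorem \ref{thm:marginal}, so $b_N(x^*)\to0$.

For item 2 we use \cite[Lemma 3.6]{PPT1}, which states that $\mu_\theta\to\mu_V$ in $L^1$ as $\theta\to\infty$ under the present assumptions. By Theorem \ref{thm:marginal}, $\rho\to\mu_V$ in $L^1$. Continuity of translations then gives $b_N\to0$ in $L^1(\R^d)$. Since $|\{\mu_V>R\}|\le1/R$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{s:sharp}

A \emph{finite model} is an instance of \eqref{eq:general} of the following kind. The space $\mathcal X$ is a finite set of types, each of positive mass. The map is $\phi(a)=\sqrt\beta\,\xi_a\in L^2$, where the $\xi_a$ are $[-1,1]$-valued random variables on an auxiliary finite probability space. We may thus take $\epsilon^2=\beta$.

By Lemma \ref{lem:realize} in the Appendix, a finite model can be approximated arbitrarily well by weakly interacting systems with $g(0)=1$, with a chosen type $*$ placed in $W_N$ and the other types outside. It suffices to construct finite models.

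\begin{proof}[Proof of item 1]
We use about $N\beta$ sites. At each of them, mean-field theory misses the expected occupation by a constant. The type $*$ feels all these errors with the same sign.

\medskip\noindent\textbf{Step 1:} The model.

Let $D=\lfloor N\beta/400\rfloor$, which tends to infinity, and let $\mathcal X=\{0,1,\dots,D,*\}$. Take $\xi_0=0$, independent symmetric signs $\xi_1,\dots,\xi_D$, and $\xi_*=\operatorname{sign}(\xi_1+\dots+\xi_D)$. The inner product $r=\xi_1\cdot\xi_*$ in $L^2$ satisfies
\[
Dr=\|\xi_1+\dots+\xi_D\|_{L^1}\in[c\sqrt D,\sqrt D].
\]
We prescribe $\bar\nu$ and recover $\nu$ from \eqref{eq:general}. Set $N\bar\nu(i)=200/\beta$ for $1\le i\le D$, and give type $0$ all the mass not used by the other types. By continuity, we can choose $\bar\nu(*)\in(0,1/N]$ so that
\begin{equation}\label{eq:max}
\max\big(N\bar\nu(*),N\rho(*)\big)=1.
\end{equation}

By symmetry, $k=N\rho(i)$ does not depend on $i\in\{1,\dots,D\}$. Put $u=k-200/\beta$ and $q=N\rho(*)-N\bar\nu(*)\in[-1,1]$. Then
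\[
N\Delta=\sqrt\beta\,\big(u(\xi_1+\dots+\xi_D)+q\xi_*\big).
\]
By \eqref{eq:L1}, $|u|\le4\beta N/D\le C$. As $\beta\to0$, for large $N$ we have $\beta k\ge192$ and $\rho(0)\ge\frac14$.

\medskip\noindent\textbf{Step 2:} The error at one site.

Let $n_1$ be the number of particles of type $1$, and let $T=\beta^{-1/2}\xi_1\cdot S$. Comparing the conditional probabilities of $x_1=0$ and $x_1=1$ given the other particles, we get
\[
\frac{\rho(0)}{\rho(1)}=\frac{\nu(0)}{\nu(1)}\,\E\big[e^{\beta(T-1)}\mid x_1=1\big].
\]
By exchangeability, $\E[T\mid x_1=1]=\E T+\Cov(n_1,T)/k$. By \eqref{eq:c2} and \eqref{eq:cov}, $\Var n_1\le2k$ and $\Var T\le3/(2\beta)$. Hence $\Cov(n_1,T)/k\le\sqrt{3/(\beta k)}\le\frac18$. Applying \eqref{eq:cov} to the conditional law gives
\[
\log\E\big[e^{\beta(T-1)}\mid x_1=1\big]\le\beta\big(\E T+\tfrac18-1+\tfrac34\big)=N\phi(1)\cdot\int\phi\dd\rho-\frac\beta8 .
\]
Combining this with the equation for $\bar\nu$, we obtain
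\[
\log\frac{\rho(1)}{\bar\nu(1)}+\log\frac{\bar\nu(0)}{\rho(0)}+\beta(u+rq)\ge\frac\beta8 .
\]
The first term is at most $\beta u/200$. The second is at most $(Du+q)/(N\rho(0))\le\beta u_+/100+4/N$. Since $r\to0$ and $N\beta\to\infty$, it follows that $u\ge\frac1{20}$ for large $N$.

\medskip\noindent\textbf{Step 3:} Conclusion.

We now have $Du+q>0$, so $\rho(0)<\bar\nu(0)$. Subtracting \eqref{eq:mf} at $0$ from \eqref{eq:mf} at $*$ gives
\[
\log\frac{\rho(*)}{\bar\nu(*)}\le8\beta-N\phi(*)\cdot\Delta\le9\beta-\frac{\beta Dr}{20}\le-c\sqrt{N\beta^3}.
\]
In particular $\rho(*)<\bar\nu(*)$, so $N\bar\nu(*)=1$ by \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of item 2]
The integrality of an occupation number creates a periodic potential of exponentially small amplitude. We couple many such numbers to one collective variable, which is then trapped in one of two wells.

\medskip\noindent\textbf{Step 1:} The model.

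Let $q=e^{-2\pi^2/\beta}$ and $D=\lceil q^{-2}\rceil$. Since $20\pi^2<200$, we have $D^5\log N/N\to0$. Let $e_0,\dots,e_D$ be independent symmetric signs, and put
\[
w=\frac1{2D}\big(\beta^{-1}e_0+e_1+\dots+e_D\big).
\]
As $D\ge1/\beta$, this variable takes values in $[-1,1]$. We list the types by their variables $\xi$, and give them weights $\mu_0$:
\begin{itemize}
\item the type $\xi=0$ has weight $\frac12$;
\item each of the types $\pm w,\pm e_1,\dots,\pm e_D$ has weight $\frac1{4(D+1)}$;
\item the type $*$, with $\xi_*=e_0$, has weight $\frac1N$.
\end{itemize}
Our model is the state $(N,1,\mu)$ with $\mu\propto e^{y\cdot\phi}\mu_0$ and $y=\frac{\sqrt\beta}2(e_1+\dots+e_D)$.

Let $M$ be the number of particles of type $*$. Let $k=(k_0,\dots,k_D)\in\Z^{D+1}$ be the net numbers of particles of the types $w,e_1,\dots,e_D$, where opposite types count negatively. Put $s=k_0/(2D)$. Let $p_j$ be the law after $j$ steps of the simple random walk on $\Z^{D+1}$ that stays put with probability $\frac12$. Expanding $|S-y|^2$, we find that the law of $(M,k)$ is proportional to $\omega\,\mathbb Q$. Here $\mathbb Q$ is the probability measure
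\[
\mathbb Q(M,k)\propto\frac1{M!}\exp\Big(-\frac{(s+\beta M)^2}{2\beta}-\frac\beta2\sum_{i=1}^D\big(k_i+s-\tfrac12\big)^2\Big),
\]
and
\[
\omega(M,k)=\frac{N!}{(N-M)!\,N^M}\,\frac{p_{N-M}(k)}{p_N(0)},
\]
with $\omega=0$ for $M>N$.

\medskip\noindent\textbf{Step 2:} The factor $\omega$.

We claim that $\omega\le2^M$, and that for fixed $M$ we have $\omega\to1$ uniformly over $\max_i|k_i|\le2D$.

The characteristic function of one step is
\[
\chi(\zeta)=1-\frac1{2(D+1)}\sum_{i=0}^D(1-\cos\zeta_i)\in[0,1].
\]
Thus $p_j$ is maximal at $0$. Also $p_N(0)\ge2^{-M}p_{N-M}(0)$, which gives $\omega\le2^M$.

Let $\langle\cdot\rangle_j$ denote the average on the torus with density $\chi^j/p_j(0)$ relative to normalized Haar measure. By Jensen's inequality, and since $p_j$ is supported on at most $(2j+1)^{D+1}$ points,
\[
j\langle1-\chi\rangle_j\le\langle\log\chi^{-j}\rangle_j\le\log\frac1{p_j(0)}\le(D+1)\log(2j+1).
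\]
For $N/2\le j\le N$, this shows that $p_{j+1}(0)/p_j(0)=\langle\chi\rangle_j\to1$. Moreover, $1-\cos(k\cdot\zeta)\le|k|^2\sum_i(1-\cos\zeta_i)$. So for $\max_i|k_i|\le2D$,
\[
0\le1-\frac{p_j(k)}{p_j(0)}=\langle1-\cos(k\cdot\zeta)\rangle_j\le\frac{CD^5\log N}N\to0 .
\]
This proves the claim.

\medskip\noindent\textbf{Step 3:} The measure $\mathbb Q$.

Write $s=\frac12+j+u$, with $j\in\Z$ and $u\in[-\frac12,\frac12)\cap\frac1{2D}\Z$. By Poisson summation, $\sum_{l\in\Z}e^{-\beta(l+u)^2/2}$ is proportional to
\[
\Theta(u)=1+2\sum_{l\ge1}q^{l^2}\cos2\pi lu .
\]
We have $\Theta(0)-\Theta(u)\ge16qu^2$ and, for large $N$, $\Theta(0)\le2$. Hence $R(u):=(\Theta(u)/\Theta(0))^D\le e^{-8u^2/q}$. Summing over $k_1,\dots,k_D$ and $j$, we obtain
\[
\mathbb Q(M,u)\propto\frac{R(u)\,\Gamma(u+\beta M)}{M!},\qquad
\Gamma(x)=e^{1/(8\beta)}\sum_{j\in\Z}e^{-(x+j+1/2)^2/(2\beta)} .
\]
The function $\Gamma$ is $1$-periodic. Comparing the sum with its largest term gives $\Gamma(x)\le Ce^{\min(|x|,1)/(2\beta)}$. Therefore, uniformly in $M$,
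\[
\sum_{|u|>\beta^2}R(u)\Gamma(u+\beta M)\le CD\,e^{1/(2\beta)}e^{-8\beta^4/q}\to0,
\]
whereas $R(0)=1$.

For $|u|\le\beta^2$ we have $\Gamma(u+\beta M)\le Ce^{M/2}$. For fixed $M$, uniformly in such $u$, the terms $j=0,-1$ of $\Gamma(u+\beta M)$ add up to $2\cosh(M/2)+o(1)$, and the other terms to $o(1)$. By dominated convergence, the law of $M$ under $\mathbb Q$ tends to the law in the theorem. The same estimates give $\mathbb Q(M=m)\le Ce^{m/2}/m!$ and $\mathbb Q(|s|\le1)\to1$.

\medskip\noindent\textbf{Step 4:} Conclusion.

Given $s$ with $|s|\le1$, each of $k_1,\dots,k_D$ is a discrete Gaussian with second moment $O(1/\beta)$ under $\mathbb Q$. Since $\beta D\to\infty$, Chebyshev's inequality and a union bound give $\mathbb Q(\max_{i\ge0}|k_i|\le2D)\to1$. By Step 2, $\omega\to1$ in $\mathbb Q$-probability. By Step 3, the majorant $2^M$ is uniformly integrable. Hence the total variation distance between $\mathbb Q$ and the true law of $(M,k)$ tends to zero.
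\end{proof}

\section{Appendix: Finite models}

Here we transfer the finite models of Section \ref{s:sharp} to $\R^d$.

\begin{lemma}[Realization]\label{lem:realize}
Fix $N$, $\beta$, a finite model, and disjoint nonempty open sets $O_a\subset\R^d$, $a\in\mathcal X$. There is a sequence of pairs $(g,V)$, with $g\ge0$ weakly interacting, $g(0)=1$ and $V$ admissible, along which
\[
\P_{N,\beta}(O_{a_1}\times\dots\times O_{a_N})\to\P(a_1,\dots,a_N),\qquad\mu_\theta(O_a)\to\bar\nu(a)
\]
for all types $a,a_1,\dots,a_N$.
\end{lemma}

\begin{proof}
On a fixed finite set, $\P$ and $\bar\nu$ depend continuously on the matrix $(\phi(a)\cdot\phi(b))$. For $\bar\nu$ this follows from compactness and uniqueness. Neither changes when a constant is added to all entries.

\medskip\noindent\textbf{Step 1:} Reduction to signs.

Split each type $a$ into $J$ copies of mass $\nu(a)/J$, and assign to them disjoint open subsets of $O_a$. Give the copies variables $\xi_{a,l}\in\{\pm1\}$ that, conditionally on $(\xi_b)_b$, are independent with means $\xi_a$. Inner products between distinct copies are then those of the original types.

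Under the product measure, two particles share a copy with probability at most $N^2/J$. The Gibbs weight is bounded above and below independently of $J$. So the law of the original types converges to $\P$ as $J\to\infty$. The new mean-field measure is uniform over the copies of each type, by uniqueness. Its total masses solve the original equation with the diagonal entries changed by $O(1/J)$, and so they converge to $\bar\nu$. We may therefore assume that $\xi_a\in\{\pm1\}$.

\medskip\noindent\textbf{Step 2:} The kernel.

Choose points $z_a\in O_a$ whose first coordinates $z_a^1$ are linearly independent over the rationals. Let $\delta>0$. By Kronecker's theorem, there is a real random variable $\zeta$ on the auxiliary space with $|e^{i\zeta z_a^1}-\xi_a|\le\delta$ for all $a$. Set
\[
g(x)=\tfrac12e^{-\delta|x|^2}\big(1+\E\cos(\zeta x^1)\big).
\]
This kernel is even and nonnegative, with $g(0)=1$. Its Fourier transform is a finite positive combination of Gaussians, so $g$ is weakly interacting. As $\delta\to0$,
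\[
2\beta g(z_a-z_b)\to\beta+\phi(a)\cdot\phi(b).
\]

\noindent\textbf{Step 3:} The potential.

For $\delta'>0$, define $V$ by $e^{-\theta V(x)}=\sum_a\nu(a)e^{-|x-z_a|^2/\delta'}$. It is smooth and grows quadratically, so it is admissible. As $\delta'\to0$, the normalized measure $e^{-\theta V}\dd x$ tends weakly to $\sum_a\nu(a)\delta_{z_a}$.

Since $g$ is bounded and continuous, $\P_{N,\beta}$ tends weakly to the Gibbs measure on the points $z_a$ with matrix $(2\beta g(z_a-z_b))$. The functions $h^{\mu_\theta}$ are uniformly bounded and equicontinuous. By \eqref{eq:thermal}, the measures $\mu_\theta$ are tight, and every limit point solves the mean-field equation for this matrix. Letting first $\delta'\to0$ and then $\delta\to0$ proves the lemma.
\end{proof}

\end{document}
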